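# On the Capacity of DNA Labeling in the Multiple-Label Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DNA labeling, a sequence is observed only through the positions at which certain patterns, called labels, occur. The labeling capacity is the growth rate of the number of possible observations. Wu, Cao, Liu and Bai recently determined it for every single label and found its extreme values for each label length.

We extend both results to $M$ labels over an alphabet of size $q$. If no label is a substring of another, the capacity is given by an $M\times M$ determinant. If moreover $M+L\le q$, where $L$ is the number of distinct label lengths, the determinant has a closed form in terms of the overlaps of the labels. We then prove that any $M\ge2$ labels of a common length $\ell\ge2$ have capacity at most $-\log\gamma$, where $\gamma+M\gamma^{(\ell+1)/2}=1$. When $M<q$, their capacity is at least $-\log\beta$, where $\beta+M\beta^{\ell}=1$. All cases of equality are identified. For $M<q$, the lower bound is attained for every $\ell$, and the upper bound for every odd $\ell$.

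## I. Introduction

Techniques such as optical mapping read a DNA molecule by marking short patterns and imaging the marks. Hanania *et al.* [2] modeled this as follows. Given $M$ labels, the output records at each position of the input which label, if any, starts there. For example, with the labels AAC and CAA numbered 1 and 2, the input GAACAACT has output 01021000. The labeling capacity measures how fast the number of outputs grows with the input length.

In [2], the capacity was computed for most single labels and for several families of multiple labels, including non-overlapping ones. The best choice of two labels of length two was also considered there. The number of labels needed for the full capacity $\log q$ was studied in [3], [4]. Wu *et al.* [1] identified the labeling capacity with a zero-error capacity and gave a formula for every single label [1, Theorem 1]. They also showed that, for one label of length $\ell$, the extreme capacities are given by the roots of $x+x^\ell=1$ and $x+x^{(\ell+1)/2}=1$ [1, Theorem 2]. The lower bound is due to [2].

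Two difficulties appear with several labels. First, it may be impossible to fill the space between two prescribed occurrences without creating a third. Second, two labels such as $\mathrm{CA}^{\ell-1}$ and $\mathrm A^{\ell-1}\mathrm C$ can follow each other at every distance, so the restrictions on distances behind the upper bound of [1] disappear.

In this paper, we address both difficulties.

- Theorem 1 gives the capacity of every label set in which no label is a substring of another. The formula is in closed form when $M+L\le q$, where $L$ is the number of distinct lengths. For DNA, this covers every such pair of labels and every triple of equal length. The case $M=1$ is [1, Theorem 1].
- Theorem 2 extends the bounds of [1, Theorem 2] to $M$ labels of equal length and describes all label sets attaining them. The upper bound holds for all $M$ and $q$, and it is the exact maximum when $\ell$ is odd and $M<q$. The lower bound is the exact minimum when $M<q$.

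Cutting a sequence at consecutive occurrences is a standard method in pattern enumeration [5], [6], and the resulting determinant equation is of the kind introduced by Shannon [7]. The new ingredient in Theorem 1 is Lemma 3, which yields the closed form. For Theorem 2 we count sequences covered by labels. Sequences covered by a single word were studied by Polley and Staiger [8]. Our method is different: we bound the norms of matrices attached to triples of labels.

## II. Definitions and Preliminaries

Let $\mathcal X$ be an alphabet of size $q\ge2$, and let $*$ be a symbol outside $\mathcal X$. Logarithms have base 2. For a sequence $u$, we write $\ell(u)$ for its length, and $\mathrm{pre}_k(u)$ and $\mathrm{suf}_k(u)$ for its prefix and suffix of length $k$. A sequence is *constant* if all its symbols are equal. The set of integers not exceeding $r$ is $\mathbb Z_{\le r}$. The operator norm and the Frobenius norm are $\|\cdot\|$ and $\|\cdot\|_F$.

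### A. DNA Labeling

**Definition 1.** A *label set* $\mathcal A$ is a set of $M\ge1$ nonempty sequences over $\mathcal X$, none a prefix of another. It is *factor-free* if no label is a substring of another. An *occurrence* in a sequence is a label together with a position at which it appears. The *output* of a sequence is its set of occurrences. If $F_n$ is the number of outputs of sequences in $\mathcal X^n$, the *labeling capacity* is $\limsup_n\frac1n\log F_n$.

Labels of equal length always form a factor-free set.

### B. Zero-Error Capacity

A *code* is a subset of $\mathcal X^n$ whose members have distinct outputs. The zero-error capacity $C_0(\mathcal A)$ is the largest asymptotic rate of codes.

**Lemma 1** ([1, Lemma 3]). The labeling capacity of $\mathcal A$ equals $C_0(\mathcal A)$.

### C. Key Structural Parameters of Label Sets

An integer $p$ with $1\le p\le\ell(u)$ is a *period* of $u$ if $u_i=u_{i+p}$ whenever both symbols exist.

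**Definition 2.** For sequences $u,v$ of the same length $k$, let
$$O(u,v)=\mathbb Z_{\le0}\cup\{o:1\le o<k,\ \mathrm{suf}_o(u)=\mathrm{pre}_o(v)\}.$$
A negative overlap $o$ represents $-o$ free positions between $u$ and $v$.

**Lemma 2.**

1. Let $o\in O(u,v)$ and $1\le i\le o$. Then $o-i\in O(u,v)$ if and only if $i$ is a period of $\mathrm{pre}_o(v)$. In particular, if $o-1\in O(u,v)$, then $\mathrm{pre}_o(v)$ is constant and $\mathbb Z_{\le o}\subseteq O(u,v)$.
2. If a nonconstant sequence contains $r$ consecutive equal symbols, all its periods exceed $r$.
3. (Fine and Wilf [9].) A sequence of length at least $p+p'-\gcd(p,p')$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

The first two statements follow directly from the definitions.

## III. The Labeling Capacity of Multiple Labels

### A. The Capacity Formula

**Definition 3.** Let $\mathcal A$ be factor-free and $u,v\in\mathcal A$. A *link* from $u$ to $v$ with *gap* $d\ge1$ is a sequence over $\mathcal X$ with exactly two occurrences: the prefix $u$ at position $0$ and the suffix $v$ at position $d$. Let $D(u,v)$ be the set of gaps of such links, and let $\Pi(u,v)=\{d\in D(u,v):d\le\ell(u)\}$. Define the $M\times M$ matrix $Q(x)$ by
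$$Q_{uv}(x)=\sum_{d\in D(u,v)}x^d .$$

For $d\le\ell(u)$, the only candidate for a link is $\mathrm{pre}_d(u)\,v$. Thus $\Pi(u,v)$ is read off from the overlaps of the labels.

**Theorem 1.** Let $\mathcal A$ be a factor-free set of $M$ labels having $L$ distinct lengths.

1. The entries of $Q(x)$ are rational functions, and $C_0(\mathcal A)=-\log\mu$, where $\mu$ is the smallest positive root of $\det(I-Q(x))=0$.
2. If $M+L\le q$, then
$$Q_{uv}(x)=\sum_{d\in\Pi(u,v)}x^d+\frac{x^{\ell(u)+1}}{1-x}\qquad\text{for all }u,v\in\mathcal A .$$

**Lemma 3.** Fix sequences $y,z$ of length $k$. Say that a sequence $w$ of length $k$ *blocks* the symbol $s$ if $w=\mathrm{suf}_a(y)\,s\,\mathrm{pre}_{k-1-a}(z)$ for some $0\le a<k$. Then any $m$ distinct sequences block at most $m+1$ symbols in total, and at most $m$ if $z$ is one of them.

*Proof.* We may assume that one of the sequences, $w$, blocks two symbols $s\ne s'$. After naming them suitably,
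$$w=\mathrm{suf}_a(y)\,s\,\mathrm{pre}_{b+p}(z)=\mathrm{suf}_{a+p}(y)\,s'\,\mathrm{pre}_b(z),$$
where $p\ge1$ and $a+b+p=k-1$. Write $y=\cdots y_{-2}y_{-1}$ and $z=z_1z_2\cdots$. Comparing the two expressions gives $s=y_{-p}$, $s'=z_p$, $\mathrm{suf}_{p-1}(y)=\mathrm{pre}_{p-1}(z)=:g$, and
$$y_{-i}=y_{-i-p}\quad(1\le i\le a),\qquad z_i=z_{i+p}\quad(1\le i\le b).\tag{1}$$

We first show that $p-1=\max O(y,z)$. A longer overlap would have the form $gs'f=f'sg$ with $\ell(f)=\ell(f')\le a+b$. By (1), $f$ and $f'$ agree within their first $b$ positions and within their last $a$ positions. Hence $f=f'$, and counting symbols gives $s=s'$, a contradiction.

It follows that $s$ and $s'$ depend only on $y$ and $z$. Every sequence therefore blocks either exactly $\{s,s'\}$ or at most one symbol. This gives the bound $m+1$.

Suppose now that $z=\mathrm{suf}_{a'}(y)\,s''\,\mathrm{pre}_{k-1-a'}(z)$. Then $a'+1$ is a period of $z$, and $a'\in O(y,z)$. So $a'\le p-1$, and $\mathrm{pre}_{a'}(z)$ is a suffix of $g$. Both $\mathrm{pre}_{a'}(z)s'$ and $\mathrm{pre}_{a'}(z)s''$ are thus substrings of $z$ whose length is a period. They have the same symbol counts, so $s''=s'$. Hence $z\ne w$, and $z$ blocks no additional symbol. This gives the bound $m$. ∎

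*Proof of Theorem 1.* (1) The links from $u$ to $v$ form a regular language. Hence $D(u,v)$ is eventually periodic and $Q_{uv}$ is rational.

A *route* is a tuple $(u_0,d_1,u_1,\dots,d_N,u_N)$ with $d_j\in D(u_{j-1},u_j)$. The generating function of routes, counted by $\sum_jd_j$, is
$$Y(x)=\sum_{N\ge0}\mathbf 1^{\top}Q(x)^N\mathbf 1 .$$
Let $\mu$ be its radius of convergence.

Since $\mathcal A$ is factor-free, two consecutive occurrences in a sequence span a link. A nonempty output is therefore determined by a route and a starting position. This gives $C_0(\mathcal A)\le-\log\mu$.

Conversely, fix one link for each triple $(u,d,v)$ with $d\in D(u,v)$. Given a route, glue its links along their common labels. Gluing $yu$ and $uy'$ into $yuy'$ creates no new occurrence, because a new one would properly contain $u$. So the glued sequence has exactly the occurrences listed by the route. The glued sequences of length $n$ form a code $\mathcal C_n$, and $\limsup_n\frac1n\log|\mathcal C_n|=-\log\mu$. Hence $C_0(\mathcal A)=-\log\mu$.

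Concatenations of a label and another sequence of the same length show that $C_0(\mathcal A)>0$, so $\mu<1$. On $[0,1)$, the spectral radius of $Q(x)$ is continuous and nondecreasing, and $Y(x)$ converges exactly when it is less than 1. It therefore first reaches 1 at $\mu$. By the Perron–Frobenius theorem, $\mu$ is the smallest positive root of $\det(I-Q(x))$. We also obtain
$$Y(\mu)=\infty.\tag{2}$$

(2) For each $t\ge1$, we construct a link from $u$ to $v$ with gap $\ell(u)+t$. Append $t-1$ symbols to $u$, one at a time, without completing a label. This is possible because at most $M<q$ symbols are excluded at each step. Call the result $y$.

For each label length $k$, apply Lemma 3 to $\mathrm{suf}_k(*^ky)$, $\mathrm{pre}_k(v*^k)$ and the labels of length $k$. Its second bound applies when $k=\ell(v)$. In total, at most $M+L-1<q$ symbols are blocked. If $s\in\mathcal X$ is not blocked, then $ysv$ is the required link. ∎

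**Example 1.** For the DNA labels AAC and CAA,
$$Q(x)=\frac1{1-x}\begin{pmatrix}x^4&x^2\\x&x^4\end{pmatrix}.$$
Thus $\mu+\mu^{3/2}+\mu^4=1$, and the capacity is about $0.91$.

**Remark 1.** For labels of equal length $\ell$, the condition in part (2) is $M<q$. It cannot be weakened to $M\le q$. For the $q$ labels $c^{\ell-1}s$ with $s\in\mathcal X$, we have $D(c^\ell,v)=\{1\}$ for every label $v$.

### B. The Range of Labeling Capacities

**Theorem 2.** Let $\mathcal A$ consist of $M\ge2$ labels of length $\ell\ge2$. Let $\beta$ and $\gamma$ be the positive roots of
$$x+Mx^{\ell}=1\qquad\text{and}\qquad x+Mx^{(\ell+1)/2}=1,$$
respectively.

1. We have $C_0(\mathcal A)\le-\log\gamma$. Equality holds if and only if $\ell=2k+1$ is odd and there is a symbol $c$ such that every label has the form $c^ksc^k$ with $s\ne c$.
2. If $M<q$, then $C_0(\mathcal A)\ge-\log\beta$. Equality holds if and only if $O(u,v)=\mathbb Z_{\le0}$ for all $u,v\in\mathcal A$.

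For $M<q$, labels $c^{\ell-1}s$ with $s\neq c$ attain the lower bound.

We keep the hypotheses of Theorem 2 for the rest of this section. Put $\epsilon=\gamma^{(\ell+1)/2}=(1-\gamma)/M$. Then
$$\epsilon<\gamma,\qquad \epsilon\le\tfrac{1-\gamma}2,\qquad \epsilon<\tfrac13,\qquad \gamma+\gamma^{\ell-1}\le1.\tag{3}$$
The last inequality follows from $\gamma^{\ell-1}\le\epsilon$ if $\ell\ge3$, and from $\gamma<1/2$ if $\ell=2$.

**Definition 4.** A *skeleton* is a sequence over $\mathcal X\cup\{*\}$ that begins and ends with a label, and in which every symbol other than $*$ lies in an occurrence. Let $Z(x)=\sum_z x^{\ell(z)-\ell}$, summed over all skeletons $z$.

In the glued sequence of a route, replace each symbol that lies in no occurrence by $*$. This maps routes injectively to skeletons, so $Y\le Z$. By (2),
$$Z(\mu)=\infty.\tag{4}$$

**Definition 5.** Fix $u,v\in\mathcal A$, and fix a ranking of $\mathcal A$ in which constant labels come first.

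- A *placement* between $u$ and $v$ is a triple $(w,a,b)$ with $w\in\mathcal A$, $a\in O(u,w)$, $b\in O(w,v)$ and *width* $t=\ell-a-b\ge1$.
- Its *filling* is the sequence of length $t$ obtained from $w$ as follows. Delete the first $a$ symbols if $a\ge0$, and prepend $-a$ stars otherwise. Treat the right end in the same way using $b$.
- Among the placements with a given filling, consider those whose label has the least rank. Give *weight* $1/2$ to the one with the largest $a$ and $1/2$ to the one with the smallest $a$, or weight 1 if these coincide. All other placements with this filling have weight 0.
- The matrix $T(u,w,v)$ has rows indexed by $O(u,w)$ and columns indexed by $O(w,v)$. If $(w,a,b)$ is a placement of width $t$, the entry at $(a,b)$ is its weight times $(1-\gamma)\gamma^{(t-1)/2}$. All other entries are 0. Let $\tau(u,w,v)=\|T(u,w,v)\|$.

Each such matrix $T$ has finite Frobenius norm, so it is a compact operator. A placement with $a<0$ or $b<0$ is determined by its filling, and so has weight 1. Consequently, all entries of $TT^\top$ and $T^\top T$ are positive.

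If a set of fillings has $n_t$ members of length $t$, define its *mass* to be $(1-\gamma)^2\sum_tn_t\gamma^{t-1}$. The weights belonging to one filling sum to 1. Hence the squared entries of any set of placements between $u$ and $v$ sum to at most the mass of their fillings. The mass is at most 1 if $n_t\le t$ for all $t$. It is at most $1-\gamma^h$ if $n_t\le\min(t,h)$ for all $t$.

**Lemma 4.** Suppose that
$$\sum_{w\in\mathcal A}\tau(u,w,v)^2\le M\qquad\text{for all }u,v\in\mathcal A.\tag{5}$$
Then $\mu\ge\gamma$. If (5) is also strict for some pair, then $\mu>\gamma$.

*Proof.* A *minimum cover* of a skeleton is a smallest set of occurrences covering all its symbols other than $*$. Let such a cover have labels $w_0,\dots,w_N$ at positions $i_0<\dots<i_N$, and put $o_j=\ell-(i_j-i_{j-1})$. By minimality, $o_j+o_{j+1}<\ell$. Thus $(w_j,o_j,o_{j+1})$ is a placement between $w_{j-1}$ and $w_{j+1}$ for $0<j<N$. Replacing it by another placement with the same filling gives another minimum cover.

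Define the weight of a cover as the product of the weights of these placements. We claim that the minimum covers of a skeleton have total weight at least 1. Choose independent uniform signs $\sigma_1,\dots,\sigma_{N-1}$. Take a minimum cover that minimizes the sum of the ranks and, subject to this, $\sum_j\sigma_ji_j$. Its $j$-th placement has the least rank for its filling. Subject to that, it has the largest $a$ if $\sigma_j=1$ and the smallest $a$ if $\sigma_j=-1$. A fixed cover has these properties for all $j$ with probability equal to its weight. Some cover always has them, which proves the claim.

Let $Z_N$ be the part of $Z$ coming from skeletons whose minimum covers have $N+1$ members. For $N\ge1$, with $t_j=\ell-o_j-o_{j+1}$,
$$\gamma^{\,i_N-i_0}=\gamma^{(\ell-o_1)/2}\,\gamma^{(\ell-o_N)/2}\prod_{j=1}^{N-1}\frac{(1-\gamma)\gamma^{(t_j-1)/2}}{M}.$$
Multiply by the weight of the cover and sum over the $o_j$. The result is a product of matrices $T/M$ between two vectors of squared norm at most $\gamma/(1-\gamma)$. Summing also over the labels gives
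$$Z_N(\gamma)\le\frac{M^2\gamma}{1-\gamma}\;\mathbb E\prod_{j=1}^{N-1}\tau_j\le\frac{M^2\gamma}{1-\gamma}\Big(\mathbb E\prod_{j\text{ odd}}\tau_j^2\Big)^{1/2}\Big(\mathbb E\prod_{j\text{ even}}\tau_j^2\Big)^{1/2}.$$
Here the $w_j$ are independent and uniform on $\mathcal A$, and $\tau_j=\tau(w_{j-1},w_j,w_{j+1})$.

Let $B(u,v)=\frac1M\sum_w\tau(u,w,v)^2\le1$. Conditioning on the labels of the other parity replaces each $\tau_j^2$ by $B(w_{j-1},w_{j+1})$. So $Z_N(\gamma)$ is bounded in $N$. For $x<\gamma$ we have $Z_N(x)\le(x/\gamma)^NZ_N(\gamma)$, and hence $Z(x)<\infty$. By (4), $\mu\ge\gamma$.

If (5) is strict for some pair, then $\mathbb EB<1$. The factors with $j\equiv1\pmod 4$ are independent, so $Z_N(\gamma)$ decays exponentially. Then $Z(\gamma)<\infty$, and $\mu>\gamma$. ∎

To prove (5), we first ignore the weights. For nonempty sets $R,S\subseteq\mathbb Z_{\le\ell-1}$, let $K(R,S)$ be the matrix on $R\times S$ with entries $(1-\gamma)\gamma^{(\ell-1-a-b)/2}$ for $a+b\le\ell-1$, and 0 elsewhere. Consider the two conditions $m\in S$ and $\ell-1-m\in R$. Call the integer $m$ *double* if both hold and *vacant* if neither holds. For $R=O(u,w)$ and $S=O(w,v)$, the double integers correspond to the placements of $w$ of width 1.

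**Lemma 5.** Let $K=K(R,S)$.

1. If a vacant integer lies between any two double integers, then $\|K\|\le1$.
2. If there is no double integer, then $\|K\|^2\le\gamma$.
3. If $\max R+\max S=\ell-1-h$ with $h\ge0$, then $\|K\|^2\le\gamma^h$. Equality requires $R=\mathbb Z_{\le\max R}$ and $S=\mathbb Z_{\le\max S}$.

*Proof.* Part (3) follows by summing the squared entries.

For (1), let $g$ be a real vector with finite support in $S$, extended by zero. Define
$$y_m=\sqrt\gamma\,y_{m-1}+\sqrt{1-\gamma}\,g_m,$$
with $y_m=0$ below the support of $g$. If $\ell-1-m\in R$, then $(Kg)_{\ell-1-m}=\sqrt{1-\gamma}\,y_m$. Put
$$E_m=\sum_{i\le m}g_i^2-(1-\gamma)\sum_{i\le m,\ \ell-1-i\in R}y_i^2 .$$
Let $\lambda_m=\gamma$ if there is a double $m'\le m$ with no vacant integer in $(m',m]$, and let $\lambda_m=1$ otherwise. We show by induction that $E_m\ge\lambda_my_m^2$. Write $\lambda=\lambda_{m-1}$.

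- Suppose $m\in S$. By Cauchy–Schwarz, $y_m^2\le y_{m-1}^2+g_m^2$, so $E_{m-1}+g_m^2\ge\lambda y_m^2$. This suffices unless $m$ is double. In that case $\lambda=1$ by hypothesis, and $E_m\ge\gamma y_m^2$.
- Suppose $m\notin S$. Then $E_{m-1}\ge(\lambda/\gamma)y_m^2$. If $m$ is vacant, use $\lambda/\gamma\ge1$. Otherwise, use $\lambda/\gamma-(1-\gamma)\ge\lambda$.

Thus $E_m\ge0$ for all $m$, which gives $\|Kg\|\le\|g\|$.

For (2), replace the factor $1-\gamma$ in $E_m$ by $(1-\gamma)/\gamma$. The same induction gives $E_m\ge y_m^2$, since $1/\gamma-(1-\gamma)/\gamma=1$. ∎

Since $0\le T(u,w,v)\le K(O(u,w),O(w,v))$ entrywise, these bounds apply to $\tau$. For constant labels we need the weights as well.

**Lemma 6.** If $w$ is constant, then $\tau(u,w,v)\le1$ for all $u,v\in\mathcal A$, and $\tau(w,w,w)<1$.

*Proof.* We have $O(u,w)=\mathbb Z_{\le\ell-d}$ and $O(w,v)=\mathbb Z_{\le\ell-d'}$ for some $d,d'\ge1$. By Lemma 5(3), we may assume $d+d'\le\ell$. Put $\xi=\gamma^d$ and $\xi'=\gamma^{d'}$.

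The placements of $w$ of width $t$ with $a,b\ge0$ all have the same filling. For $t=\ell$, the only one has $a=b=0$. For $t<\ell$, there are at least two, and the two extreme ones have weight $1/2$. The one with the largest $a$ has $b=\max(d-t,0)<d$. Similarly, the other has $a<d'$. We consider two cases.

*Case 1: $\min(\xi,\xi')<\epsilon$.* The squared entries with $a<0$ or $b<0$ sum to $\xi+\xi'-\gamma^{\ell+1}$. Hence
$$\begin{aligned}\|T\|_F^2&=\xi+\xi'-\gamma^{\ell+1}+\tfrac{1-\gamma}2(1-\gamma^{\ell-1})+(1-\gamma)^2\gamma^{\ell-1}\\&\le\gamma+\epsilon+\tfrac{1-\gamma}2+\tfrac{1-3\gamma}2\,\gamma^{\ell-1}\le1 .\end{aligned}$$
The last step uses $\epsilon\le(1-\gamma)/2$ if $\gamma\ge1/3$, and $\epsilon<\gamma$ otherwise.

*Case 2: $\xi,\xi'\in[\epsilon,\gamma]$.* Put $\kappa^2=\gamma^{\ell+1-d-d'}=\epsilon^2/(\xi\xi')$ and $\theta=1-\kappa^2>0$. Split the rows into $a\ge d'$ and $a<d'$, and the columns into $b\ge d$ and $b<d$. The block $(a\ge d',\,b\ge d)$ is zero. The block $(a<d',\,b<d)$ has norm at most $\kappa$ by Lemma 5(3).

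In the block $(a\ge d',\,b<d)$, the squared entries with $b<0$ sum to $\xi\theta$. Those with $b\ge0$ sum to at most
$$\tfrac14(1-\gamma)(1-\gamma^{\ell-d'})\le\tfrac14(1-\xi)\theta .$$
This inequality is equivalent to $\gamma^d+\gamma^{\ell+1-d-d'}\le\gamma+\gamma^{\ell-d'}$, which holds by convexity. So the block has squared norm at most $\zeta\theta$, where $\zeta=(1+3\xi)/4$. The remaining block likewise has squared norm at most $\zeta'\theta$, where $\zeta'=(1+3\xi')/4$. Therefore
$$\tau(u,w,v)\le\|G\|,\qquad G=\begin{pmatrix}0&\sqrt{\zeta\theta}\\\sqrt{\zeta'\theta}&\kappa\end{pmatrix}.$$
The first diagonal entry of $I-GG^\top$ is positive, and
$$\det(I-GG^\top)=\theta\big[(1-\zeta)(1-\zeta')-\zeta\zeta'\kappa^2\big].$$
So $\|G\|<1$ provided that $\varphi(\xi)\varphi(\xi')>\epsilon^2$, where $\varphi(\xi)=3\xi(1-\xi)/(1+3\xi)$.

Now $\varphi(\xi)>\xi$ for $\xi<1/3$, $\varphi(1/3)=1/3$, and $\varphi(\xi)>(1-\xi)/2$ for $\xi>1/3$. By (3), $\varphi>\epsilon$ on $[\epsilon,\gamma]$. Thus $\tau(u,w,v)<1$. This case includes $u=v=w$, where $\xi=\xi'=\gamma$. ∎

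Call a nonconstant label $w$ *exceptional* for $(u,v)$ if $O(u,w)$ and $O(w,v)$ violate the hypothesis of Lemma 5(1). By Lemmas 5 and 6,
$$\tau(u,w,v)\le1\quad\text{unless $w$ is exceptional.}\tag{6}$$

**Lemma 7.** Suppose that some label is exceptional for $(u,v)$. Then one of the following holds.

- **(I)** There are symbols $c\ne s$ and an integer $p\ge1$ with the following property. Every exceptional label equals $w_j:=c^j\,\mathrm{pre}_{\ell-j}(v)$ for some $1\le j\le\ell-p$ such that $u$ ends with $c^{j+p-1}$ and $\mathrm{pre}_{\ell-j}(v)$ is a prefix of $(c^{p-1}s)^\infty$.
- **(II)** Statement (I) holds after reversing all labels and exchanging $u$ and $v$.
- **(III)** The length $\ell\ge4$ is even, and the only exceptional label is $w=(cs)^{\ell/2}$ with $c\ne s$. Moreover, $u$ ends with $\mathrm{pre}_{\ell-1}(w)$ and $v$ begins with $\mathrm{suf}_{\ell-1}(w)$.

*Proof.* Let $w$ be exceptional. There are double integers $0\le m<m+p\le\ell-1$ with no vacant integer between them. Put $U=\mathrm{pre}_{\ell-1-m}(w)$, a suffix of $u$, and $V=\mathrm{suf}_{m+p}(w)$, a prefix of $v$. These share $p-1$ positions of $w$. By Lemma 2(1), both have period $p$, and
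$$\text{for }0<i<p,\quad p-i\text{ is a period of }U\ \text{ or }\ i\text{ is a period of }V.\tag{7}$$

Suppose $U$ is a power of a symbol $c$. Since $w$ is nonconstant, $V$ begins with $c^{p-1}s$ for some $s\ne c$. So $w$ has the form in (I), with $j=\ell-m-p$. If $V$ is constant, then $w$ has the form in (II).

Otherwise, let $\pi,\pi'\ge2$ be the least periods of $U,V$. By symmetry, assume $\pi\le\pi'$. By (7), each of $p,p-1,\dots,p-\pi'+1$ is a period of $U$. By Lemma 2(1), $U$ begins and ends with $c^{\ell(U)-p+\pi'-1}$ for some symbol $c$. By Lemma 2(2), this exponent is less than $\pi$. Hence $\ell(U)=p$ and $\pi=\pi'$, and $U$ begins with $c^{\pi-1}s$ for some $s\ne c$.

The same argument now applies to $V$. So $\ell(V)=p=\ell-1$, and the first $\pi-1$ symbols of $V$ are equal. These symbols are $c^{\pi-2}s$, so $\pi=2$. As $U$ begins and ends with $c$, the label $w$ has the form in (III).

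It remains to show that all exceptional labels fall under one statement. In form (I), $c$ is the last symbol of $u$, and then $v$ determines $p$ and $s$.

If $v$ begins with the last symbol of $u$, form (III) is impossible. Form (I) then requires the final run of $u$ to be longer than the initial run of $v$, and form (II) requires it to be shorter.

If $v$ begins with another symbol, forms (I) and (II) both have $p=1$ and describe the same labels $c^js^{\ell-j}$. In form (III), both runs have length 1 and $\ell\ge4$, which excludes these labels. Finally, the label in (III) is determined by $u$. ∎

An exceptional label can have $\tau>1$. The next lemma compensates for the excess by using the fact that $u$ and $v$ are themselves labels.

**Lemma 8.** Inequality (5) holds. It is strict for $(u,v)$ if $u$ and $v$ are nonconstant and some label is exceptional for $(u,v)$.

*Proof.* By (6), we may assume that there are $h\ge1$ exceptional labels. Reversal transposes the matrices $T$, so it suffices to treat (I) and (III).

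We use the following observation. If $T'$ is obtained from $T$ by deleting a column $g$, then $TT^\top=T'T'^\top+gg^\top$, and so
$$\|T\|^2\le\|T'\|^2+\|g\|^2 .\tag{8}$$
This is strict if $g$ has a zero entry. Indeed, equality would make the nonzero, nonnegative vector $g$ an eigenvector of $T'T'^\top$, whose entries are all positive.

In situation (I), each exceptional $w_j$ satisfies
$$O(u,w_j)=\mathbb Z_{\le j+p-1},\qquad O(w_j,v)\subseteq\{\ell-j\}\cup\mathbb Z_{\le\ell-j-p},\qquad O(u,v)=\mathbb Z_{\le p-1}.\tag{9}$$
For the first relation, a longer prefix of $w_j$ has an $s$ among its last $p$ symbols, whereas $u$ ends with $c^p$. For the second, a suffix of $w_j$ longer than $\ell-j$ begins with $c^p$, and the least period of $\mathrm{pre}_{\ell-j}(v)$ is $p$. For the third, a proper prefix of $v$ of length at least $p$ has an $s$ among its last $j+p-1$ symbols.

The column $b=\ell-j$ of $T(u,w_j,v)$ contains one placement of each width $t$. Its filling is $c^t$ for $t\le j$, and $*^{t-j}c^j$ for $t>j$.

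*Case 1: (I) holds and $u$ is nonconstant.* For each exceptional $w_j$, delete the column $\ell-j$ from $T(u,w_j,v)$. By (9) and Lemma 5(3), each remaining matrix has norm at most 1. The deleted columns together have at most $\min(t,h)$ distinct fillings of length $t$. Each has a zero entry in row $j+p-1$. By (8),
$$\sum_{w\text{ exceptional}}\tau(u,w,v)^2<h+1-\gamma^h .$$

Some exceptional $w_j$ has $j\ge h$, so $u$ ends with $c^{h+p-1}$. Lemma 2(2) gives $\max O(u,u)\le\ell-h-p$. By (9) and Lemma 5(3), $u$ is not exceptional and $\tau(u,u,v)^2\le\gamma^h$. These $h+1$ labels contribute less than $h+1$ to (5), and (6) covers the others.

*Case 2: (I) holds and $u=c^\ell$.* Put $w_0=v$. It begins with $c^{p-1}s$, so it is not exceptional, and $O(v,v)\subseteq\mathbb Z_{\le\ell-p}$. Let $H$ consist of $w_0$ and the exceptional labels. For $t\le\ell$, the filling $c^t$ is also produced by the constant label $u$, so it carries no weight for labels in $H$. By (6), it suffices to show that the other fillings of labels in $H$ have mass at most $h+1$.

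Call $w_j\in H$ *full* if $\ell-j-p$ and $\ell-j-p-1$ both lie in $O(w_j,v)$. By Lemma 2(1), a full label satisfies
$$w_j=c^{j+p-1}s\,e^{\ell-j-p}\qquad\text{and}\qquad\mathbb Z_{\le\ell-j-p}\subseteq O(w_j,v),$$
where $e$ is the first symbol of $v$.

Outside the column $\ell-j$, which is absent for $j=0$, the label $w_j$ has at most $t$ placements of width $t$. If it is not full and $t\ge2$, it has at most $t-1$. Its only possible filling of length 1, other than $c$, is $s$.

We go through $H$ in increasing order of $j$ and count new fillings only.

- The label $w_0$, and each label that is not full, has at most $t$ fillings of length $t$. It contributes mass at most 1.
- Suppose the first full label is $w_j$ with $j\ge1$. Count it together with $w_0$. The two have at most one filling of length 1, and at most $(t+1)+(t-1)$ of each length $t\ge2$. They contribute mass at most 2.
- Suppose $w_j$ is full and some $w_i\in H$ with $i<j$ is full. Both produce the fillings $c^nse^{n'}$ with $0\le n\le p-1$ and $0\le n'\le\ell-j-p$. So they share a filling of each length $t\le\ell-j$. Of the $t+1$ placements of $w_j$ of width $t$, we may thus discard one for $t\le\ell-j$. We may discard another, with filling $c^t$, for $t\le j$. The new mass is at most
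$$1+(1-\gamma)(\gamma^j+\gamma^{\ell-j}-1)\le1+(1-\gamma)(\gamma+\gamma^{\ell-1}-1)\le1,$$
by convexity and (3).

The total mass is at most $h+1$, as required.

*Case 3: (III) holds.* Write $u=e\,(cs)^{\ell/2-1}c$, where $e$ is a symbol. The positive elements of $O(u,w)$ and $O(w,v)$ are the odd numbers below $\ell$. Those of $O(u,v)$ are the even numbers below $\ell$.

Deleting the column $\ell-1$ from $T(u,w,v)$ leaves one double integer, so the remaining matrix has norm at most 1. The deleted column has fillings $*^{t-1}c$, and it has a zero entry in row $\ell-1$.

If $e\ne c$, then $O(u,u)$ has no positive odd element. By Lemma 5(2), $\tau(u,u,v)^2\le\gamma$. By (8), $\tau(u,w,v)^2<2-\gamma$.

If $e=c$, then $\max O(u,u)=1$. Delete also the column $\ell-2$ from $T(u,u,v)$. By Lemma 5(3), the remaining matrix has squared norm at most $\gamma^2$. This column has fillings $c$ and $*^{t-2}cc$. So the two deleted columns together have at most $\min(t,2)$ fillings of length $t$, of mass at most $1-\gamma^2$.

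In both situations, $\tau(u,w,v)^2+\tau(u,u,v)^2<2$. Since $u\ne w$, (6) completes the proof. ∎

We now combine these lemmas.

*Proof of Theorem 2.* (1) The bound follows from Theorem 1 and Lemmas 4 and 8.

Suppose all labels have the form $c^ksc^k$ with $s\ne c$. Then $c^ksc^{d-1}s'c^k$ is a link from $c^ksc^k$ to $c^ks'c^k$ for every $d\ge k+1$. Every entry of $Q(\gamma)$ is therefore at least $\gamma^{k+1}/(1-\gamma)=1/M$. Hence $\mu\le\gamma$, and equality holds.

Conversely, suppose $\mu=\gamma$. By Lemma 4, equality holds in (5) for every pair. If a label $u$ were constant, Lemma 7 would allow no exceptional label for $(u,u)$. Then (6) and Lemma 6 would make (5) strict. So all labels are nonconstant. By Lemma 8, no label is exceptional for any pair, and hence $\tau(u,w,v)=1$ for all triples. This has two consequences.

- (a) Every label has a placement of width 1 between any two labels. This follows from Lemma 5(2).
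- (b) Distinct placements of one label between $u$ and $v$ have distinct fillings. Otherwise some weight is below 1, so $T\le K$ and $T\ne K$. Since $TT^\top$ and $T^\top T$ have positive entries, $T$ has strictly positive leading unit singular vectors $f,g$. Then $\|T\|=f^\top Tg<f^\top Kg\le1$, a contradiction.

Fix $u\in\mathcal A$, and let $(u,a,b)$ be a placement of width 1 between $u$ and $u$. Then $(u,b,a)$ is also a placement, and counting symbols shows that it has the same filling. By (a) and (b), $\ell=2k+1$, and the only such placement has $a=b=k$. In particular, $k+1$ is a period of $u$.

If $u$ had a smaller period, Lemma 2(3) would give a period $\pi\le k$ dividing $k+1$. Then $(u,k+\pi,k-\pi)$ would be a second placement of width 1. Hence $\max O(u,u)=k$. Equality in Lemma 5(3) forces $O(u,u)=\mathbb Z_{\le k}$. Thus $u=c^ksc^k$ for some $s\ne c$.

Finally, let $w$ be another label, and take a placement $(w,a,b)$ of width 1 between $u$ and $u$. Both labels are palindromes, so $(w,b,a)$ is a placement with the same filling. By (b), $a=k$. So $w$ also begins with $c^k$, and $c$ is common to all labels.

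(2) Let $M<q$. By Theorem 1(2), every gap larger than $\ell$ is possible. So the occurrences in any skeleton form a route, and $Y=Z$. Let $W(x)$ count, by length, the skeletons that contain no star. Splitting a skeleton at its runs of stars gives
$$x^\ell Z(x)=W(x)\sum_{n\ge0}\Big(\frac{xW(x)}{1-x}\Big)^n .$$
Concatenations of labels contribute $W_0(x)=Mx^\ell/(1-Mx^\ell)$ to $W$, and $\beta W_0(\beta)/(1-\beta)=1$.

If $O(u,v)=\mathbb Z_{\le0}$ for all $u,v$, then $W=W_0$ and $\mu=\beta$. Otherwise, a positive overlap $o$ gives a star-free skeleton of length $2\ell-o$, which is not a multiple of $\ell$. Then $W(x)\ge W_0(x)+x^{2\ell-o}$, and $Z$ diverges at some $x<\beta$. Hence $\mu<\beta$. ∎

**Example 2.** Consider DNA labels of length $2k+1\ge3$. Up to renaming the nucleotides, the unique best pair is $\{\mathrm A^k\mathrm C\mathrm A^k,\mathrm A^k\mathrm G\mathrm A^k\}$. Adding $\mathrm A^k\mathrm T\mathrm A^k$ gives the unique best triple. For length 3, their capacities are $1$ and $\log\frac{1+\sqrt{13}}2\approx1.20$.

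## IV. Conclusion

We expressed the labeling capacity of every factor-free label set through an $M\times M$ determinant, which has a closed form when $M+L\le q$. For labels of equal length, we proved an upper bound valid for all $M$ and $q$. For $M<q$, we determined the minimum capacity for every length and the maximum for every odd length, together with all extremal label sets.

Two questions are not settled here. Theorem 1 does not cover sets in which one label lies inside another. For $M,\ell\ge2$, the upper bound is strict when $\ell$ is even or $M\ge q$, and we do not determine the maximum in those cases.

## References

[1] Z. Wu, Q. Cao, L. Liu, and B. Bai, "On the capacity of DNA labeling in the single-label setting," arXiv:2609.36715, 2026.

[2] D. Hanania, D. Bar-Lev, Y. Nogin, Y. Shechtman, and E. Yaakobi, "On the capacity of DNA labeling," *IEEE Trans. Inf. Theory*, vol. 71, no. 5, pp. 3457–3472, 2025.

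[3] C. Hofmeister, A. Gruica, D. Hanania, R. Bitar, and E. Yaakobi, "Achieving DNA labeling capacity with minimum labels through extremal de Bruijn subgraphs," *IEEE Trans. Inf. Theory*, vol. 72, no. 2, pp. 1122–1132, 2026.

[4] J. Cao, X. Wei, and X. Zhang, "On the bounds of maximum path-unique subgraph of de Bruijn graph," arXiv:2611.32249, 2026.

[5] L. J. Guibas and A. M. Odlyzko, "String overlaps, pattern matching, and nontransitive games," *J. Combin. Theory Ser. A*, vol. 30, pp. 183–208, 1981.

[6] M. Régnier and W. Szpankowski, "On pattern frequency occurrences in a Markovian sequence," *Algorithmica*, vol. 22, pp. 631–649, 1998.

[7] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 379–423, 1948.

[8] R. Polley and L. Staiger, "The maximal subword complexity of quasiperiodic infinite words," arXiv:1008.1659, 2010.

[9] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.
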